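# Belief Induced by Partly Known Chances on an Arbitrary Frame

Claude

*Autonomous unpublished manuscript*

### Abstract:

For frames with two or three outcomes, Smets derived the belief function that links an unknown probability function to the outcome it selects. We prove that on every Polish frame his requirements have at most one solution, and that they have one exactly when the candidate probabilities are dominated by a single measure. For every closed convex set of candidates, we then compute the smallest discontinuity that the frequency principle alone imposes. It vanishes only in the dominated case, and it already appears on line segments.

## 1. INTRODUCTION.

1) A pointer is spun and stops somewhere in $[0,1]$. One agent knows that its density is proportional to some function with values between 1 and 2. A second agent knows that the stop is uniform nine times out of ten, and knows nothing about the tenth. What should each believe about the next stop? Can their beliefs be made to react only slightly to a slight doubt about the chances?

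Smets (1994) treated such questions for a frame $\Omega$ with two or three elements. He looked for a belief function on $\mathbb P_\Omega\times\Omega$, where $\mathbb P_\Omega$ is the set of probability functions on $\Omega$. He imposed the frequency principle of Hacking (1965) and a monotonicity requirement along certain lines of $\mathbb P_\Omega$. Working with belief densities, assumed symmetric when $|\Omega|=3$, he found a single solution. He expected larger frames to bring only heavier calculations.

We determine how far this theorem extends. It covers the first agent. It does not cover the second, even if monotonicity is weakened to mere continuity along lines.

2) Let $\Omega$ be any Polish space and $\mathcal M\subseteq\mathbb P_\Omega$ the set of candidate probabilities. We call $\mathcal M$ *dominated* if all its members are absolutely continuous with respect to one probability.

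Theorem 1 concerns sets $\mathcal M$ that are convex and closed under bounded reweighting. The frequency principle and monotonicity have a solution if and only if $\mathcal M$ is dominated, and the solution is then unique. No symmetry or belief density is assumed, and for three outcomes fewer lines are used than by Smets.

Theorem 2 keeps only the frequency principle. It applies to every weakly closed convex set $\mathcal M$, among others. Let $P^*$ be the upper probability of $\mathcal M$. Let $d(P,Q)$ be the belief mass not given to singletons when the chances are known to be either $P$ or $Q$. We prove that

$$\min_{\text{belief functions}}\ \sup_{P,Q\in\mathcal M}\ \limsup_{t\downarrow 0}\ d\big(P,(1-t)P+tQ\big)\;=\;\min_{\mu\in\mathbb P_\Omega}\ \sup_{A:\,\mu(A)=0}P^*(A).\tag{1.1}$$

The right side is zero exactly when $\mathcal M$ is dominated. For the second agent it is $1/10$.

3) Smets' solution is the simplex model of Dempster (1966), also known as the Gumbel-max construction (Jacob et al., 2021). Its Poisson version for dominated families is due to Maddison (2016) and Li and El Gamal (2018), and we use it for existence. Moulton and Jiang (2018) proved a Pareto optimality property of this construction. Oberst and Sontag (2019) studied a condition close to our Requirement 2 on finite frames.

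The closest earlier results are those of Angel and Spinka (2019) and Li and Anantharam (2019). They show that domination *suffices* to keep $d$ below twice the total variation distance. Our contributions are uniqueness on general frames, the *necessity* of domination, and formula (1.1).

Two devices in Section 5 have known ancestors. The tree in Lemma 4 follows the classical treatment of thick sets for a capacity (Dellacherie, 1972). The chain of small steps in Lemma 6 is in the spirit of turbulence arguments (Hjorth, 2000; Kechris and Sofronidis, 2001).

## 2. THE FREQUENCY PRINCIPLE ON A GENERAL FRAME.

Events are Borel sets. The space $\mathbb P_\Omega$ carries the weak topology and its Borel σ-field. A *model* is a non-empty subset $\mathcal M$ of it, with the trace σ-field. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and $|\nu|$ for the total mass of a measure $\nu$. We fix a refining sequence $\mathcal A_n$ of finite partitions that generates the events.

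Smets observed, in his equation (2.3), that under the frequency principle a focal element pairs each $P$ with exactly one outcome. Accordingly, a *belief function* on $\mathcal M\times\Omega$ will mean a probability space $(U,\mathcal U,\Pr)$ of labels, together with a jointly measurable map

$$X:\mathcal M\times U\to\Omega,\qquad (P,u)\mapsto X_P(u).$$

The focal element labelled $u$ is the graph of $P\mapsto X_P(u)$. Joint measurability holds for Smets' solution. It is what permits integration over $P$ and $u$ together, as in his pignistic computation. Only countably many rectangles are needed to make $X$ measurable, so we may assume that $\mathcal U$ is countably generated.

Conditioning on a finite set $\mathcal P\subseteq\mathcal M$ and marginalizing on $\Omega$ gives

$$bel(A\mid\mathcal P)=\Pr(X_P\in A\text{ for all }P\in\mathcal P).$$

For infinite $\mathcal P$ we take the infimum over finite subsets. Two belief functions are identified when all finite families $(X_{P_1},\dots,X_{P_k})$ have the same law under both. The mass not given to singletons when $\mathcal P=\{P,Q\}$ is

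$$d(P,Q)=\Pr(X_P\ne X_Q).$$

**Requirement 1:** For every $P\in\mathcal M$, the law of $X_P$ is $P$.

This is the frequency principle, and it is assumed throughout. The next lemma shows that $d$ measures the belief lost by admitting $Q$ as an alternative to $P$.

**Lemma 1.** $\ \tfrac14 d(P,Q)\le\sup_A\big[P(A)-bel(A\mid\{P,Q\})\big]\le d(P,Q)$.

*Proof.* The bracket equals $\Pr(X_P\in A,\,X_Q\notin A)$, which gives the upper bound. Now form $A$ by including each cell of $\mathcal A_n$ independently with probability $1/2$. The mean of the bracket is one quarter of the probability that $X_P$ and $X_Q$ lie in different cells. That probability increases to $d(P,Q)$. ∎

Call $\mathcal M$ *full* if it is convex and contains every probability bounded by a constant multiple of one of its members. Examples are $\mathbb P_\Omega$ and $\{P:P\ll\mu\}$. A *weight* is a non-zero finite measure $\nu$ with $\nu/|\nu|\in\mathcal M$, and we put $X_\nu=X_{\nu/|\nu|}$. In a full model, sums of weights and non-zero minorants of weights are weights.

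**Requirement 2** (for full models): If $\nu'\le\nu$ are weights with the same restriction to an event $A$, then $X_{\nu'}=X_\nu$ almost surely on $\{X_\nu\in A\}$.

Thus a selected outcome stays selected when weight is taken only from its rivals. For two outcomes this is Smets' Requirement 2. For three it is his Requirement 3, for each labelling of the outcomes, imposed only on lines through a corner of the triangle.

**Lemma 2.** Assume Requirements 1 and 2. Let $\underline\nu\le\overline\nu$ be weights, and let $\mathcal P$ consist of the normalizations of the measures between them. Then

$$bel(A\mid\mathcal P)=\frac{\underline\nu(A)}{\underline\nu(A)+\overline\nu(A^c)}.\tag{2.1}$$

Moreover, $d(P,Q)\le 8\|P-Q\|$ for all $P,Q\in\mathcal M$.

*Proof.* Let $\underline\nu\le\nu\le\overline\nu$, and put

$$\nu^*=\underline\nu|_A+\overline\nu|_{A^c},\qquad \nu'=\underline\nu|_A+\nu|_{A^c}.$$

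Requirement 2 for $\nu'\le\nu^*$ shows that $X_{\nu^*}\in A$ implies $X_{\nu'}\in A$. For $\nu'\le\nu$ it shows that $X_\nu\in A^c$ implies $X_{\nu'}\in A^c$. So $X_{\nu^*}\in A$ implies $X_\nu\in A$ almost surely. Since $\nu^*$ itself lies between the two bounds, (2.1) follows from Requirement 1.

Let $t=\|P-Q\|$. We may suppose $t<1$. Formula (2.1) with the bounds $P\wedge Q$ and $P\vee Q$ gives

$$bel(A\mid\{P,Q\})\ge\frac{P(A)-t}{1+t}\ge P(A)-2t.$$

Now apply Lemma 1. ∎

## 3. THE CASE OF FINITELY MANY ALTERNATIVES.

Assume Requirements 1 and 2 on a full model. Let $P_1,\dots,P_n\in\mathcal M$ be carried by disjoint events $A_1,\dots,A_n$. For a non-zero vector $w$ of non-negative rationals, let $I(w)$ be the index of the event that contains $X_{\sum w_iP_i}$.

**Lemma 3.** There is a random point $q$, uniform on the simplex with $n$ vertices, such that almost surely, for all $w$, $I(w)$ is the unique index maximizing $w_i/q_i$.

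*Proof.* There are countably many vectors $w$. After discarding a null set, we therefore always have $w_{I(w)}>0$, and

$$I(w)=i,\quad w'\le w,\quad w'_i=w_i\quad\Longrightarrow\quad I(w')=i.\tag{3.1}$$

Let $e_i$ be the unit vectors. For $i\ne j$, (3.1) gives a threshold $\tau_{ij}\in[0,\infty]$ such that $I(e_i+re_j)$ is $i$ for rational $r<\tau_{ij}$ and $j$ for rational $r>\tau_{ij}$. Requirement 1 yields $\Pr(\tau_{ij}>r)=1/(1+r)$. So $\tau_{ij}$ is almost surely positive, finite and irrational. Scale invariance gives $\tau_{ji}=1/\tau_{ij}$.

For $w_i>0$ we claim that

$$I(w)=i\iff w_j/w_i<\tau_{ij}\ \text{ for all }j\ne i.\tag{3.2}$$

The direct implication follows from (3.1) by deleting all coordinates except $i$ and $j$. Conversely, if $I(w)=j\ne i$, the direct implication gives $w_i/w_j<\tau_{ji}$, and the right side fails.

Let $i,j,k$ be distinct. If $\tau_{ij}\tau_{jk}\tau_{ki}<1$, there is a rational $w$ supported on these three indices with

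$$w_j/w_i>\tau_{ij},\qquad w_k/w_j>\tau_{jk},\qquad w_i/w_k>\tau_{ki}.$$

Then (3.2) leaves no possible value for $I(w)$. The product is therefore at least 1, and reversing the cycle shows that it equals 1. Hence $\tau_{ij}=q_j/q_i$ for a random point $q$ of the open simplex, and (3.2) is the stated rule.

Finally, Requirement 1 with $w_1=1$ gives

$$\Pr(q_j/q_1>w_j\text{ for all }j\ge2)=\frac1{1+w_2+\dots+w_n}.$$

This determines the law of $q$, a step familiar from random utility theory (compare Yellott, 1977). A normalized vector of independent standard exponential variables satisfies the same identity and is uniform. ∎

For $\Omega=\{1,\dots,n\}$ and $P_i=\delta_i$, this recovers Smets' focal elements, with his density $1$ when $n=2$ and $\sqrt3$ when $n=3$.

## 4. THE CASE OF A FULL MODEL.

**Theorem 1.** Let $\mathcal M$ be a full model on a Polish frame. A belief function satisfying Requirements 1 and 2 exists if and only if $\mathcal M$ is dominated. It is then unique, and is given by (4.1) below. In particular, it exists for $\mathcal M=\mathbb P_\Omega$ if and only if $\Omega$ is countable.

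*Proof of uniqueness.* Let $Q_1,\dots,Q_k\in\mathcal M$ and let $\mu$ be their average. Put

$$Q_j^n=\sum_{A\in\mathcal A_n,\ \mu(A)>0}w^n_{j,A}\,\mu(\cdot\mid A),$$

where $w^n_j$ is a rational probability vector within $\ell^1$ distance $1/n$ of $(Q_j(A))_A$. These measures belong to $\mathcal M$. Martingale convergence gives $\|Q_j^n-Q_j\|\to0$, so $d(Q^n_j,Q_j)\to0$ by Lemma 2.

For $m\le n$, Lemma 3 determines the joint law of the cells of $\mathcal A_m$ that contain $X_{Q_1^n},\dots,X_{Q_k^n}$. Letting $n\to\infty$ determines the same law for $X_{Q_1},\dots,X_{Q_k}$. Since $m$ is arbitrary, their joint law is determined.

*Proof of existence.* Let $\mu\in\mathbb P_\Omega$, and let $A_n(\omega)$ be the cell of $\mathcal A_n$ containing $\omega$. Put

$$f_P(\omega)=\lim_n \frac{P(A_n(\omega))}{\mu(A_n(\omega))}$$

when this limit is defined and finite, and $f_P(\omega)=0$ otherwise. This function is jointly measurable. By martingale convergence under $P+\mu$, the limit exists $\mu$-almost everywhere and is a density of the absolutely continuous part of $P$.

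Suppose that $\mu$ dominates $\mathcal M$. Take independent points $Z_1,Z_2,\dots$ of law $\mu$ and, independently, the arrival times $T_1<T_2<\cdots$ of a unit rate Poisson process. Define

$$X_P=Z_k,\quad\text{where $k$ is the first index maximizing the score } f_P(Z_k)/T_k.\tag{4.1}$$

If no index does so, take $X_P=Z_1$.

By the mapping theorem, the points $(Z_k,T_k/f_P(Z_k))$ with $f_P(Z_k)>0$ form a Poisson process of intensity $P\otimes dt$. So almost surely only finitely many scores exceed any positive number, and the maximum is positive and attained. The earliest point of this process has a location of law $P$. This is Requirement 1.

Rescaling a density does not change the winner. For $\nu'\le\nu$ as in Requirement 2, almost surely no score increases from $\nu$ to $\nu'$, and the scores of points in $A$ are unchanged. A winner in $A$ thus remains the winner.

*Proof of necessity.* Take a maximal family $\mathcal F$ of pairwise singular members of $\mathcal M$, and fix $P_0\in\mathcal F$. For its other members $P$, put $E_P=\{X_{P_0+P}=X_{P_0}\}$.

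For two distinct such members $P$ and $Q$, apply Lemma 3 to $P_0,P,Q$, indexed by $0,1,2$. Together with Requirement 2, it shows that $E_P=\{q_0<q_1\}$ and $E_Q=\{q_0<q_2\}$ up to null sets. Hence $\Pr(E_P\triangle E_Q)=1/3$. The measure algebra of a countably generated probability space is separable, so $\mathcal F$ is countable.

Let $\mu$ be a mixture of $\mathcal F$ with positive coefficients. If $\mu(A)=0<P(A)$ for some $P\in\mathcal M$, then $P(\cdot\mid A)$ could be added to $\mathcal F$. So $\mu$ dominates $\mathcal M$. ∎

We note two properties of the solution.

1) By uniqueness, the beliefs do not depend on the dominating measure chosen. By (2.1), the first agent of Section 1 gives belief $1/3$ to the event $[0,\frac12]$.

2) Fix $P,Q\in\mathcal M$ and write $P_t=(1-t)P+tQ$. Under (4.1), the map $t\mapsto X_{P_t}$ is almost surely a step function with finitely many steps. Indeed, almost surely every score is affine in $t$. The winning score is never less than half the smaller of the winning scores at $t=0$ and $t=1$. Only finitely many indices ever reach that level, so the winner is decided among finitely many affine functions.

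## 5. THE CASE WHERE ONLY THE FREQUENCY PRINCIPLE IS KEPT.

Requirement 1 alone can always be met. On the real line, for instance, take for $X_P$ the quantile function of $P$. One may therefore hope to go beyond dominated models by asking less along lines. Here are two such weakenings, for a convex model.

**Requirement 3:** For all $P,Q\in\mathcal M$, the map $t\mapsto X_{P_t}$ is almost surely a step function with finitely many steps.

**Requirement 3′:** For all $P,Q\in\mathcal M$, $d(P,P_t)\to0$ as $t\downarrow0$.

Call a model *regular* if it is analytic (Borel, for example) and contains the barycentre of every probability carried by one of its compact subsets. Every weakly closed convex model is regular, since such a barycentre is a limit of finite convex combinations.

For $\mathcal S\subseteq\mathbb P_\Omega$ put

$$s(\mathcal S)=\inf_{\mu\in\mathbb P_\Omega}\ \sup\{P(A):P\in\mathcal S,\ \mu(A)=0\},$$

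with $s(\emptyset)=0$. A null set of a countable mixture with positive coefficients is null for each component. Hence the infimum is attained, $s(\mathcal S)=0$ exactly when $\mathcal S$ is dominated, and

$$s\Big(\bigcup_{i\ge1}\mathcal S_i\Big)=\sup_i s(\mathcal S_i).\tag{5.1}$$

**Theorem 2.** Let $\mathcal M$ be a regular model on a Polish frame.

(a) Some belief function satisfying Requirement 1 has $d(P,Q)\le s(\mathcal M)+8\|P-Q\|$ for all $P,Q\in\mathcal M$.

(b) For every belief function satisfying Requirement 1 and every $c$ with $0<c<s(\mathcal M)$, there are $P,Q\in\mathcal M$ and a countable dense set $D\subseteq[0,1]$ such that

$$d(P_t,P_{t'})\ge c\quad\text{for all distinct }t,t'\in D.$$

(c) If $\Omega$ is uncountable and $\mathcal M=\mathbb P_\Omega$, then (b) holds with $c=1$ and with $P,Q$ mutually singular.

*Proof of (a).* Let $\mu$ attain $s(\mathcal M)$. The singular part $P-f_P\mu$ has mass $\sigma(P)\le s(\mathcal M)$. Add an isolated point $*$ to the frame, and put $P'=f_P\mu+\sigma(P)\delta_*$. Then $\|P'-Q'\|\le\|P-Q\|$, because $P'$ and $Q'$ arise by collapsing to $*$ a $\mu$-null event that carries both singular parts.

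Apply (4.1) to $P'$, with dominating measure $(\mu+\delta_*)/2$. When it selects $*$, draw from the normalized singular part of $P$ by means of an independent uniform variable. This can be done jointly measurably, as for any probability kernel into a Polish space (Kallenberg, 2002, Lemma 3.22).

The result has law $P$. The results for $P$ and $Q$ can differ only if those for $P'$ and $Q'$ differ, or if $P'$ selects $*$. Lemma 2 gives the bound. ∎

We turn to (b) and (c). Let $C=\{-1,1\}^{\mathbb N}$, and write $P(h)=\int h\,dP$.

**Lemma 4.** If $0<c<s(\mathcal M)$, there are a continuous map $z\mapsto R_z$ from $C$ into $\mathcal M$ and continuous functions $h_k:\Omega\to[0,1]$ such that

$$R_z(h_k)-R_{z'}(h_k)\ge c\quad\text{whenever }z_k=1,\ z'_k=-1.$$

In the situation of (c), this holds with $c=1$.

*Proof.* Write $\mathcal M=\phi(\Sigma)$, where $\Sigma$ is a complete separable metric space and $\phi$ is continuous. Call $G\subseteq\Sigma$ *large* if $s(\phi(G))>c$. By second countability and (5.1), the union of all open sets that are not large is not large. Its complement $F$ is therefore closed and non-empty. By (5.1) again, every non-empty relatively open subset of $F$ is large.

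We build such subsets $G_v$ for all finite words $v$ in $\pm1$, starting with $G_\emptyset=F$. Suppose they are given for the words of length $k-1$. Choose $x_v\in G_v$, and let $\mu$ be the average of the measures $\phi(x_v)$. As $G_v$ is large, it contains a point $y_v$ such that $\phi(y_v)$ gives mass greater than $c$ to a $\mu$-null event. The union $A$ of these finitely many events satisfies

$$\phi(y_v)(A)-\phi(x_{v'})(A)>c\quad\text{for all }v,v'.$$

Approximate $1_A$, in $L^1$ of the sum of these finitely many measures, by a continuous $h_k:\Omega\to[0,1]$ that preserves the strict inequalities. They persist on neighbourhoods $G_{v,1}$ of $y_v$ and $G_{v,-1}$ of $x_v$. Take these of diameter less than $1/k$, with closures in $G_v$. Let $R_z$ be the image under $\phi$ of the single point of $\bigcap_kG_{z_1\cdots z_k}$.

For (c), embed $C$ in $\Omega$, take $R_z=\delta_z$, and extend $(1+z_k)/2$ by Tietze's theorem. ∎

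Fix a belief function satisfying Requirement 1. Let $\mathcal N$ be the Polish space of non-zero finite measures on $C$, with the weak topology. For $\nu\in\mathcal N$ put

$$R\nu=\frac1{|\nu|}\int R_z\,d\nu(z),\qquad Y_\nu=X_{R\nu},\qquad d(\nu,\nu')=\Pr(Y_\nu\ne Y_{\nu'}).$$

By regularity $R\nu\in\mathcal M$, and it depends continuously on $\nu$. Comparing the means of $h_k(Y_\nu)$ and $h_k(Y_{\nu'})$ gives

$$\nu(z_k=-1)\le\kappa|\nu|\ \text{ and }\ \nu'(z_k=1)\le\kappa|\nu'|\quad\Longrightarrow\quad d(\nu,\nu')\ge c-2\kappa.\tag{5.2}$$

Metrize convergence in probability of $\Omega$-valued variables on $U$ by the mean of a bounded metric of $\Omega$. The resulting space is separable, since $\mathcal U$ is countably generated. By Fubini's theorem, the distance from $Y_\nu$ to any fixed variable is Borel in $\nu$. So $\nu\mapsto Y_\nu$ is a Borel map.

A Borel map from a Polish space to a separable metric space has a continuous restriction to some dense $G_\delta$ set (Kechris, 1995, Theorem 8.38). Let $\mathcal G\subseteq\mathcal N$ be such a set.

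Suppose $\nu_k\to\nu$ and $\nu'_k\to\nu'$, with all these measures in $\mathcal G$. Convergence in probability gives $\Pr(Y_\nu\ne Y_{\nu'},\,Y_{\nu_k}=Y_{\nu'_k})\to0$. Consequently

$$d(\nu_k,\nu'_k)=d(\nu,\nu')+\Pr\big(Y_\nu=Y_{\nu'},\ Y_{\nu_k}\ne Y_{\nu'_k}\big)+o(1).\tag{5.3}$$

In particular, $d$ is lower semicontinuous on $\mathcal G\times\mathcal G$.

Let $\Gamma$ be the countable set of functions on $C$ that take strictly positive rational values and depend on finitely many coordinates. If $\gamma\in\mathcal N$ has full support, then $\Gamma\gamma=\{f\gamma:f\in\Gamma\}$ is dense in $\mathcal N$.

**Lemma 5.** There are $\gamma\in\mathcal N$ of full support and an infinite set $K$ of integers such that $\Gamma\gamma\subseteq\mathcal G$ and

$$\int \psi(z)\,z_k\,d\gamma\to0\qquad(k\to\infty,\ k\in K)\tag{5.4}$$

for every function $\psi$ of finitely many coordinates.

*Proof.* The measures of full support form a dense $G_\delta$. Multiplication by $f\in\Gamma$ is a homeomorphism of $\mathcal N$, so the condition $\Gamma\gamma\subseteq\mathcal G$ also defines a dense $G_\delta$.

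For each $m$, consider the measures $\gamma$ for which some $k>m$ satisfies $\sum_B|\int_Bz_k\,d\gamma|<1/m$, where $B$ runs over the cylinders of length $m$. They form an open set. This set is dense, because it contains the product of fair coin tossing measure by any member of $\Gamma$. Baire's theorem supplies a measure $\gamma$ in all these sets. Choosing one $k$ for each $m$ gives $K$. ∎

From now on we identify $f\in\Gamma$ with $f\gamma$. The next lemma is the main step. Its proof joins two almost singular measures by a chain of $4L$ links, each of which creates new disagreement of order only $1/L^2$.

**Lemma 6.** Let $f^0,g^0\in\Gamma$ and $\rho=g^0/f^0$. Let $V$ be an open neighbourhood of $(f^0,g^0)$ in $\mathcal N^2$, and let $\delta,\varepsilon>0$. There are $f,g\in\Gamma$ with

$$(f,g)\in V,\qquad |g/f-\rho|<\delta\ \text{ everywhere},\qquad d(f,g)>c-\varepsilon.$$

*Proof.* Shrink $V$ so that the total mass of the first component stays between constants $m_0>0$ and $m_1$. Let $\mathcal D$ be the set of pairs in $\Gamma^2$ that satisfy the first two conditions. Fix a rational $\kappa$ with $0<\kappa<\min(1,\varepsilon/4)$, and put

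$$M=\max\rho+\delta,\qquad \Lambda=\frac{8}{m_0\delta^2\kappa},\qquad H=1+\frac{\Lambda M^2m_1}{\kappa}.$$

Then fix an integer $L>\max\big(2M/(\kappa\delta),\ 8H/\varepsilon\big)$.

*Choice of the pair.* On $\mathcal D$ define

$$\Phi(f,g)=\int(g/f-\rho)^2f\,d\gamma,\qquad J=d-\Lambda\Phi.$$

As $\Phi(f^0,g^0)=0$, the supremum of $J$ lies in $[0,1]$. Choose $(f,g)\in\mathcal D$ with $J(f,g)\ge\sup J-1/L^2$. We show that this pair works.

We have $\Lambda\Phi(f,g)\le2$. Let $B=\{|g/f-\rho|\le\delta/2\}$, a set that depends on finitely many coordinates. Chebyshev's inequality gives

$$\int_{B^c}f\,d\gamma\le\frac{8}{\Lambda\delta^2}=\kappa m_0\le\kappa\int f\,d\gamma.\tag{5.5}$$

*The chain.* For $-L\le j\le L$ and $k\in K$, put

$$\theta_j=(1-\kappa)j/L,\qquad f_j=f\,(1+\theta_jz_k1_B),\qquad g_j=g\,(1+\theta_jz_k1_B).$$

These functions belong to $\Gamma$. All limits below are taken as $k\to\infty$ in $K$, with $L$, $f$ and $g$ fixed. By (5.4), $f_j\to f$ and $g_j\to g$ in $\mathcal N$.

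Let $|i-j|\le1$. Outside $B$ we have $g_j/f_i=g/f$. On $B$,

$$\Big|\frac{g_j}{f_i}-\frac gf\Big|=\frac gf\cdot\frac{|\theta_j-\theta_i|}{1+\theta_iz_k}\le\frac M{\kappa L}<\frac\delta2.$$

So $(f_i,g_j)\in\mathcal D$ for large $k$.

*The cost of a link.* Expand $\Phi(f_i,g_j)=\int(g_j^2/f_i-2\rho g_j+\rho^2f_i)\,d\gamma$. By (5.4), in the limit we may average the integrand over the two values of $z_k$. The last two terms then return to their values for $(f,g)$. On $B$, the term $g^2/f$ is multiplied by

$$\frac12\left[\frac{(1+\theta_j)^2}{1+\theta_i}+\frac{(1-\theta_j)^2}{1-\theta_i}\right]=1+\frac{(\theta_j-\theta_i)^2}{1-\theta_i^2}\le1+\frac1{\kappa L^2}.$$

Since $\int g^2/f\,d\gamma\le M^2m_1$, we obtain

$$\Phi(f_i,g_j)\le\Phi(f,g)+\frac{M^2m_1}{\kappa L^2}+o(1).$$

But $J(f_i,g_j)\le J(f,g)+1/L^2$. Hence $d(f_i,g_j)\le d(f,g)+H/L^2+o(1)$. With $S=\{Y_f=Y_g\}$, identity (5.3) turns this into

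$$\Pr\big(S\cap\{Y_{f_i}\ne Y_{g_j}\}\big)\le H/L^2+o(1).$$

Sum over the $4L$ links of the chain $f_{-L},g_{-L},f_{-L+1},\dots,g_{L-1},f_L$. Since $\Pr(S^c)=d(f,g)$, we get

$$d(f_{-L},f_L)\le d(f,g)+4H/L+o(1).\tag{5.6}$$

*The ends of the chain.* The mass that $f_L$ gives to $\{z_k=-1\}$ tends to

$$\tfrac12\Big(\kappa\int_Bf\,d\gamma+\int_{B^c}f\,d\gamma\Big).$$

By (5.5) this is at most $\kappa\int f\,d\gamma$, while the total mass of $f_L$ tends to $\int f\,d\gamma$. The same holds for $f_{-L}$ and $\{z_k=1\}$. So (5.2) gives $d(f_{-L},f_L)\ge c-2\kappa-o(1)$. Comparison with (5.6) yields

$$d(f,g)\ge c-2\kappa-4H/L>c-\varepsilon.\qquad∎$$

*Proof of (b) and (c).* Let $\mathcal Q$ be the set of pairs $(\alpha,\beta)\in\mathcal N^2$ such that $\alpha+r\beta\in\mathcal G$ for every rational $r>0$. It is a $G_\delta$ that contains the dense set $\Gamma\gamma\times\Gamma\gamma$. For rationals $0<r<r'$ and $n\ge1$, put

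$$O(r,r',n)=\{(\alpha,\beta)\in\mathcal Q:\ d(\alpha+r\beta,\ \alpha+r'\beta)>c-1/n\}.$$

This set is open in $\mathcal Q$, by lower semicontinuity.

It is also dense. Given $a^0,b^0\in\Gamma$, put $f^0=a^0+rb^0$ and $g^0=a^0+r'b^0$. The ratio $g^0/f^0$ takes finitely many values, all in the open interval $(1,r'/r)$. Lemma 6 with small $\delta$ gives pairs $(f,g)$, arbitrarily near $(f^0,g^0)$, whose ratio stays in this interval and for which $d(f,g)>c-1/n$. The functions

$$a=\frac{r'f-rg}{r'-r},\qquad b=\frac{g-f}{r'-r}$$

then belong to $\Gamma$ and satisfy $a+rb=f$ and $a+r'b=g$. So $(a,b)$ lies in $O(r,r',n)$, and it can be taken arbitrarily near $(a^0,b^0)$.

The intersection of all the sets $O(r,r',n)$ is therefore comeagre in $\mathcal N^2$. Take $(\alpha,\beta)$ in it, and put $P=R\alpha$ and $Q=R\beta$. Then $R(\alpha+r\beta)=P_t$ with $t=r|\beta|/(|\alpha|+r|\beta|)$. These values of $t$ form the required set $D$. This proves (b).

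For (c), use the last assertion of Lemma 4. It remains to see that mutually singular pairs are comeagre in $\mathcal N^2$. For each $n$, the pairs with $\alpha(B)+\beta(B^c)<1/n$ for some clopen $B$ form an open set. This set is dense, as it contains all pairs with disjoint finite supports. A pair that lies in all these sets is mutually singular. ∎

We list the consequences.

1) Formula (1.1) holds for every regular model. Part (a) gives one inequality. For the other, use (b), fix a point of $D$, and approach it from one side through $D$.

2) For a regular model $\mathcal M$, the following are equivalent:

- $\mathcal M$ is dominated;
- Requirements 1 and 2 can be met on some full model containing $\mathcal M$;
- Requirements 1 and 3 can be met on $\mathcal M$;
- Requirements 1 and 3′ can be met on $\mathcal M$.

The first two are equivalent by Theorem 1. The solution (4.1) meets Requirement 3 by Section 4, and Requirement 3′ by Lemma 2. Suppose now that $\mathcal M$ is not dominated. Then (1.1) excludes Requirement 3′. To exclude Requirement 3, list $N$ points of $D$ in increasing order. The proportion of consecutive pairs at which the outcome changes has mean at least $c$. Under Requirement 3 this proportion would tend to zero almost surely as $N\to\infty$, contradicting bounded convergence.

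3) In (c) there is an event $A$ with $Q(A)=1$ and $P(A)=0$. Along the segment only the chance of $A$ is unknown, as in Smets' two-outcome problem. His solution would show two outcomes and one step. Yet almost every focal element selects a different outcome at each point of $D$.

## 6. CONCLUSIONS:

1) Smets' existence and uniqueness theorem extends to a full model exactly when that model is dominated. For regular models, weakening monotonicity to continuity along lines gains nothing, and $s(\mathcal M)$ is the exact size of the obstruction.

2) Regularity cannot be replaced by convexity in Theorem 2. The finitely supported probabilities on the real line form a convex Borel model with $s=1$. Quantile functions meet Requirements 3 and 3′ on it, because each segment involves only finitely many outcomes.

3) Joint measurability cannot simply be dropped either. The finite-dimensional laws of Theorem 1 are consistent, so Kolmogorov's extension theorem gives a family indexed by all of $\mathbb P_\Omega$ that satisfies Requirements 1 and 2. Related extensions appear in Li and Anantharam (2019) and Afzali et al. (2026). Li and Anantharam leave open whether $d(P,Q)\le2\|P-Q\|$ can hold on all of $\mathbb P_\Omega$, for uncountable $\Omega$, with labels in a standard probability space. Theorem 2 excludes this for jointly measurable families, along with every bound that tends to zero with $\|P-Q\|$. Their question does not require measurability in $P$, and we do not settle that version.
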